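\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Transferability of Masked Graph Neural Networks:\\ Trading Width and Depth for Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) is transferable if it stays accurate when its graph is replaced by another one drawn from the same graphon. Neuman and Bramburger built a transferable GNN for bandlimited signals whose filter is the Hadamard product of the adjacency matrix with a mask. We determine how far their guarantee on random graphs can be improved by changing the masks, adding channels, and composing filters. With $L$ linear masked filters and $N\le n$ channels, the smallest mean-square error on a dense random graph with $n$ vertices has order
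\[
n^{-1}N^{-\lfloor 2(L-1)/3\rfloor}.
\]
Thus the Monte Carlo rate can be beaten exactly when there are at least three filters and the width grows. For sparse graphs with degrees of order $d\le\sqrt n$, the order is $d^{-1}\min\{N,d\}^{-\lfloor (L-1)/2\rfloor}$. The lower bounds assume nothing about the size or regularity of the weights and masks. The matching networks need no training and cancel edge noise along backtracking walks and triangles.
\end{abstract}

\paragraph{Key words:} graphon, graph neural network, transferability, random graph, lower bound, leverage score

\section{Introduction}

Graph neural networks (GNNs) are often designed on one graph and used on another. Graphons give a way to measure what this costs: both graphs are regarded as samples of one kernel $W:[0,1]^2\to[0,1]$, and the outputs are compared as functions on $[0,1]$. This approach to transferability was introduced in \cite{RCR}, and a general framework is given in \cite{LMDV}. When the edges are random, they contribute noise to every filter. For graphs with degrees of order $d$, the known convergence bounds are of the Monte Carlo order $d^{-1/2}$, up to logarithms \cite{KBV,YWT}.

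Neuman and Bramburger \cite{NB}, building on \cite{NWX}, gave an explicit transferable network for bandlimited signals. It forms ReLU features of the vertex position, filters each feature once, and combines the results linearly, with samples of the signal as weights. Each filter has the form $\mathbf G\circ\mathbf A$, where $\mathbf A$ is the adjacency matrix and the mask $\mathbf G$ is chosen by the designer. The network reaches error $\varepsilon$ with $O(\varepsilon^{-10/9})$ channels. On random graphs with $n$ vertices, the probability estimate in \cite[Theorem~3.4]{NB} becomes informative when $n$ exceeds $\varepsilon^{-244/45}$, up to a logarithm.

We ask what the best network made of such filters can achieve. For a single filter, a short variance computation shows that $n$ must be at least of order $\varepsilon^{-2}$. With several filters the situation changes, because all of them use the same random edges. A message that leaves a vertex and comes back has measured the noise at that vertex, and the masks can be chosen to subtract it. Such messages interfere with one another unless there are enough channels to keep them apart. The problem is to find the resulting rate of exchange between depth, width, and the number of vertices.

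Products of masked adjacency matrices are known in signal processing as edge-varying filters \cite{CIL,IGR}. The variance of graph filters and GNNs under random edges has been bounded from above in \cite{ILSL,GIR}. There the graph is redrawn at every step, which rules out the cancellation studied here. Lower bounds of other kinds are also known. Those in \cite{Loukas} relate depth and width by counting communicated bits, and that in \cite{LLA} treats Lipschitz networks on contaminated geometric graphs. Our messages are exact complex numbers and our coefficients are unbounded, so these arguments do not apply. We know of no earlier lower bound on edge noise for networks of arbitrary depth with unrestricted coefficients.

Our contributions are the following.
\begin{enumerate}
\item We bound from below the variance of every linear edge-varying network, in terms of its width, its depth, and the amount by which the graph changes its mean output.
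\item We construct masked networks that cancel edge noise to high order. As in \cite{NB}, their only signal-dependent parameters are samples of the signal.
\item We show that the two bounds match for dense graphs, for graphs with $d\le\sqrt n$, and for wide networks at every density. In the error norm of \cite{NB}, and for graphons bounded away from $0$ and $1$, the number of vertices needed with $L$ filters and $N$ channels has order $\max\{\varepsilon^{-1},\varepsilon^{-2}N^{-\lfloor 2(L-1)/3\rfloor}\}$.
\end{enumerate}

Section~\ref{sec:prelim} defines the graphs, signals, and networks. Section~\ref{sec:results} states the results and discusses their consequences. The lower bound is proved in Section~\ref{sec:lower}, the construction is given in Section~\ref{sec:upper}, and the optimal rates are deduced in Section~\ref{sec:rates}. Section~\ref{sec:discussion} lists what remains open.

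\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\#X$ for the cardinality of $X$, $\one$ for the all-ones vector, and $\circ$ for the Hadamard product. The symbol $|\cdot|$ denotes the modulus or the Euclidean norm, and $\Var X=\E|X-\E X|^2$. An unordered pair of distinct vertices is written $kl$. If $T$ is a set of pairs, $V(T)$ is the set of their endpoints, and a \emph{cover} of $T$ is a set of vertices meeting every pair in $T$. Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

\subsection{Random graphs from graphons}

Let $W:[0,1]^2\to[0,1]$ be symmetric, and put $x_k=(k-1)/n$ and $I_k=[x_k,x_k+1/n)$. Fix a density $\delta\in[1/n,1]$. The adjacency matrix $\mathbf A$ is symmetric, and its entries $A_{kl}$, $k<l$, are independent Bernoulli variables with means
\[
p_{kl}=\delta\,W(x_k,x_l).
\]
We set $A_{kk}=p_{kk}=0$ and $d=n\delta$. The model of \cite{NB} is the dense case $\delta=1$.

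\begin{assumption}\label{as}
There are $\eta\in(0,1)$ and $\kappa\in(0,1/3]$ such that
\begin{enumerate}
\item[(i)] $W(x,y)\ge\eta$ whenever $|x-y|\le\kappa$;
\item[(ii)] $\delta\,W(x,y)\le1-\eta$ for all $x,y$.
\end{enumerate}
\end{assumption}

Part (i) is the nonvanishing condition of \cite{NB}, imposed pointwise because $W$ is sampled on a grid. It is used only for upper bounds. Part (ii) excludes edges that are certain to be present, and is used only for lower bounds. We need no Lipschitz condition.

\subsection{Bandlimited signals}

Let $\mathcal B_{\mathfrak m}$ be the span of the functions $e^{2\pi\mathrm ijx}$, $-\mathfrak m\le j<\mathfrak m$, and let $\phi$ be the average of these $2\mathfrak m$ functions. Discrete Fourier inversion gives
\begin{equation}\label{sampling}
f(x)=\sum_{j=0}^{2\mathfrak m-1}f\Big(\frac j{2\mathfrak m}\Big)\phi\Big(x-\frac j{2\mathfrak m}\Big),\qquad f\in\mathcal B_{\mathfrak m}.
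\end{equation}
Throughout, $f\in\mathcal B_{\mathfrak m}$ has $\|f\|_{L^2([0,1])}=1$, and $n\ge2\mathfrak m$. The Cauchy--Schwarz inequality and discrete orthogonality then give
\begin{equation}\label{fsize}
\sup_x|f(x)|^2\le2\mathfrak m,\qquad \frac1n\sum_{k=1}^n|f(x_k)|^2=1.
\end{equation}

\subsection{Network architectures}

All network parameters below may depend on $n,\delta,W$, and $f$, but not on the realization of $\mathbf A$.

\paragraph{Masked networks.} A \emph{masked network} of depth $L$ and width $N$ starts from a deterministic feature matrix $\mathbf H_0\in\mathbb C^{N\times n}$ and computes
\begin{equation}\label{masked}
\mathbf H_a=\mathfrak F_a(\mathbf W_a\mathbf H_{a-1}+\mathbf b_a\one^\top),\quad a=1,\dots,L,\qquad (\Psi_1,\dots,\Psi_n)=\mathbf w^\top\mathbf H_L.
\end{equation}
Here $\mathbf W_a\in\mathbb C^{N\times N}$ and $\mathbf b_a,\mathbf w\in\mathbb C^N$. The filter $\mathfrak F_a$ applies a matrix $\mathbf G_{a,j}\circ\mathbf A$ to the $j$th channel, where the mask $\mathbf G_{a,j}\in\mathbb C^{n\times n}$ is arbitrary. The GNN of \cite{NB} is the case $L=1$, with ReLU features of $x_k$ in $\mathbf H_0$ and a particular choice of masks. (Its width is called $2N$ there.) We put
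\[
\mathcal E(\Psi)=\frac1n\sum_{k=1}^n\E|\Psi_k-f(x_k)|^2,\qquad \mathcal E^*_{L,N}=\inf_\Psi\mathcal E(\Psi),
\]
where the infimum runs over masked networks of depth $L$ and width $N$.

\paragraph{Linear networks.} Our lower bound holds for a larger class, with matrix-valued masks and skip connections. A \emph{linear network} of depth $L$ and width $N$ has states $h^{(a)}_k\in\mathbb C^N$, with $h_k^{(0)}$ deterministic, and
\begin{equation}\label{linear}
h_k^{(a)}=b_k^{(a)}+\mathbf S_k^{(a)}h_k^{(a-1)}+\sum_{l}A_{kl}\mathbf M_{kl}^{(a)}h_l^{(a-1)},\qquad \Psi_k=\mathbf w_k^\top h_k^{(L)}.
\end{equation}
This class includes polynomial filters in $\mathbf A$ and edge-varying filters with prescribed coefficients. Let $\Psi_k^\circ$ denote the output on the graph with no edges.

A masked network is a linear network with $\Psi_k^\circ=0$. To see this, take the $h_k^{(a-1)}$ to be the columns of $\mathbf W_a\mathbf H_{a-1}+\mathbf b_a\one^\top$, and the $h_k^{(L)}$ to be the columns of $\mathbf H_L$.

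\section{Main Results}\label{sec:results}

Our bounds are expressed through
\begin{equation}\label{Gamma}
\tau=\min\{N,d\},\qquad \Gamma=\max_{2s+3t\le L-1}\tau^s(\tau^2\delta)^t,
\end{equation}
where $s,t$ are nonnegative integers. Note that $\tau\ge1$ and $\Gamma\ge1$.

\subsection{A variance inequality}

A network with skip connections can avoid edge noise by ignoring the graph. Our first theorem quantifies the noise that it must accept otherwise.

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{as}(ii) hold, and let $\theta\in(0,1)$. There is $c=c(L,\eta,\theta)>0$ such that every linear network of depth $L$ and width $N$ satisfies
\begin{equation}\label{varbound}
\Var\Psi_k\ge\frac{c}{d\,\Gamma}\,|\E\Psi_k-\Psi_k^\circ|^2
\end{equation}
for all but at most $\theta n$ vertices $k$.
\end{theorem}

\subsection{Networks that cancel edge noise}

In the next theorem, $s$ counts corrections by backtracking walks, which use two filters each, and $t$ counts corrections by triangles, which use three.

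\begin{theorem}[Construction]\label{thm:upper}
Let Assumption~\ref{as}(i) hold. Let $2s+3t\le L-1$, $N\ge N_0:=2^{L+2}L\mathfrak m$, and $n\ge8L/\kappa$. There is a masked network of depth $L$ and width $N$ with
\[
\mathcal E(\Psi)\le\frac{C}{d\,\tau^s\,(\min\{N,n\}^2\delta^3)^t},\qquad C=C(L,\eta,\kappa,\mathfrak m).
\]
The nonzero entries of $\mathbf w$ are samples $f(j/2\mathfrak m)$, and no other parameter depends on $f$. Only the masks depend on $n$, $\delta$, and $W$.
\end{theorem}

\subsection{Optimal rates}

Put $\gamma_L=\lfloor2(L-1)/3\rfloor$, so that $\gamma_1,\gamma_2,\dots=0,0,1,2,2,3,4,\dots$.

\begin{theorem}[Optimal rates]\label{thm:rates}
Let Assumption~\ref{as} hold, $N\ge N_0$, and $n\ge8L/\kappa$. The following hold with constants depending only on $L,\eta,\kappa,\mathfrak m$.
\begin{enumerate}
\item[(a)] \emph{Dense graphs.} If $\delta=1$, then
\[
\mathcal E^*_{L,N}\asymp n^{-1}\min\{N,n\}^{-\gamma_L}.
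\]
\item[(b)] \emph{Sparse graphs.} If $\tau\delta\le1$, and in particular if $d\le\sqrt n$, then
\[
\mathcal E^*_{L,N}\asymp d^{-1}\min\{N,d\}^{-\lfloor(L-1)/2\rfloor}.
\]
\item[(c)] \emph{Wide networks.} If $N\ge n$, then at every density
\[
\mathcal E^*_{L,N}\asymp\min_{2s+3t\le L-1}d^{-1-s}(n/d^3)^t.
\]
\end{enumerate}
\end{theorem}

In \cite{NB} the error is the $L^1$ distance between $f$ and the step function $\overline\Psi=\sum_k\Psi_k\chi_{I_k}$, on an interval slightly shorter than $[0,1]$. In that norm the answer is as follows.

\begin{corollary}\label{cor}
Let $\delta=1$ and $\eta\le W\le1-\eta$, and let $f$ be nonconstant. Let $J$ be an interval with $[1/4,3/4]\subset J\subset[0,1]$. For $N\ge N_0$ and $n\ge n_0(L,f)$,
\[
\inf_\Psi\E\|\overline\Psi-f\|_{L^1(J)}\asymp\frac1n+\frac1{\sqrt{nN^{\gamma_L}}},
\]
where the infimum runs over masked networks of depth $L$ and width $N$. For each such network, the error is at least $c$ times the right-hand side with probability at least $c$. The constants depend only on $L,\eta,\mathfrak m,f$.
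\end{corollary}

\subsection{Ramifications of the results}

\begin{enumerate}
\item With one or two filters, the threshold $\varepsilon^{-244/45}$ of \cite{NB} can be lowered to $\varepsilon^{-2}$ and no further, whatever the width. The same threshold applies at any fixed width and depth. With $L\ge3$ filters one can reach $n\asymp\varepsilon^{-1}$, which is the limit for any step function on $n$ equal cells. Width of order $\varepsilon^{-1/\gamma_L}$ is necessary and sufficient for this. Already for $L=3$, that is fewer channels than \cite{NB} uses.

\item Theorem~\ref{thm:lower} limits transferability without reference to a target signal. If $\Psi$ and $\Psi'$ are outputs on independent graphs, the first with $n$ vertices, then
\[
\E\|\overline\Psi-\overline{\Psi'}\|_{L^2}^2\ge\frac1n\sum_k\Var\Psi_k.
\]

\item Sparsity changes the best mechanism. In a wide network, six filters can be spent on three backtracking corrections, which gain a factor $d^3$, or on two triangle corrections, which gain $d^6/n^2$. The better choice changes at $d=n^{2/3}$.
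\end{enumerate}

The next proposition, proved in Appendix~\ref{app}, marks two limits of these results. The gain cannot come from discretizing a fixed bounded kernel, and the lower bound does not survive ReLU activations between the filters.

\begin{proposition}\label{prop:scope}
Let $\delta=1$ and let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] If all entries of $\mathbf H_0,\mathbf W_a,\mathbf b_a,\mathbf w$, and $n\mathbf G_{a,j}$ have modulus at most $M$, then $\mathcal E(\Psi)\ge\eta/(4n)$ for $n\ge n_0(L,N,M,\eta)$.
\item[(b)] Suppose a ReLU is applied to the argument of each filter in \eqref{masked}. For every integer $q\ge1$ with $2(q+1)\le\kappa n$, some network of depth $3$ and width $8\mathfrak m(q+1)$ has $\mathcal E(\Psi)\le(1-\eta)^q$.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The idea is that a vertex holds at most $LN$ numbers from which to form its messages, so it can address only about that many neighbors privately. A message to any other neighbor also reaches further vertices. There it either contributes to the variance or is cancelled by a message that depends on more edges. Since messages have degree less than $L$ in the edges, this cannot go on for more than $L$ rounds.

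In this section constants depend only on $L,\eta,\theta$. Pairs $e$ with $p_e=0$ are never edges, and we discard them. Unrolling the skip connections in \eqref{linear} gives
\begin{equation}\label{unroll}
\Psi_k-\Psi_k^\circ=\sum_lA_{kl}v_{kl},\qquad v_{kl}=\sum_{a=1}^L\mathbf w_k^\top\mathbf S_k^{(L)}\cdots\mathbf S_k^{(a+1)}\mathbf M_{kl}^{(a)}h_l^{(a-1)}.
\end{equation}
Subtracting constants, we assume $\Psi_k^\circ=0$. We use only two properties of \eqref{unroll}. The first follows by induction on the layer, using $A_e^2=A_e$, and the second is visible in the formula.
\begin{enumerate}
\item[(P1)] $\Psi_k$ is a linear combination of monomials $\prod_{e\in\omega}A_e$, where $\omega$ is the edge set of a walk of length at most $L$ starting at $k$. Each $v_{kl}$ has degree at most $L-1$.
\item[(P2)] For each $l$, the vector $(\sqrt{p_{kl}}\,v_{kl})_{k\in[n]}$ takes its values in a deterministic subspace $U_l\subset\mathbb C^n$ of dimension at most $LN$.
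\end{enumerate}
Both properties are preserved if each $\Psi_k$ is multiplied by its own constant.

We work with the biased Fourier expansion \cite[Chapter~8]{OD}. For a function $X$ of $\mathbf A$ and a set $T$ of pairs, put
\[
\Delta_eX=X|_{A_e=1}-X|_{A_e=0},\qquad \Delta_T=\prod_{e\in T}\Delta_e,\qquad \partial_TX=\E\Delta_TX,\qquad p^T=\prod_{e\in T}p_e.
\]
Then
\begin{equation}\label{parseval}
X=\sum_T\partial_TX\prod_{e\in T}(A_e-p_e),\qquad \Var X=\sum_{T\ne\emptyset}|\partial_TX|^2\prod_{e\in T}p_e(1-p_e).
\end{equation}
Since $A_eX=A_e\,X|_{A_e=1}$, we have the product rule
\begin{equation}\label{product}
\partial_T(A_eX)=\begin{cases}\partial_{T\setminus\{e\}}X+(1-p_e)\partial_TX,&e\in T,\\ p_e\big(\partial_TX+(1-p_e)\partial_{T\cup\{e\}}X\big),&e\notin T.\end{cases}
\end{equation}
If $\Sigma$ is a set of pairs disjoint from $T$, then setting the variables in $\Sigma$ to zero in \eqref{parseval} gives
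\begin{equation}\label{restrict}
\partial_T^\Sigma X:=\partial_T\big(X|_{A_e=0,\ e\in\Sigma}\big)=\sum_{R\subset\Sigma}(-1)^{\#R}p^R\,\partial_{T\cup R}X.
\end{equation}

We need two lemmas, proved in Subsections~\ref{sec:walk} and~\ref{sec:prune}. The first accounts for depth. Let $y_k(F)$ be the largest value of $\#(V(F)\setminus K)$ over all covers $K$ of $F$ that contain $k$.

\begin{lemma}\label{lem:walk}
For every vertex $k$,
\[
\sum_{F\ne\emptyset}\tau^{y_k(F)-1}p^F|\partial_F\Psi_k|^2\le C\,\Gamma\Var\Psi_k.
\]
\end{lemma}

The second accounts for width. Informally, $(k,l)\in P_j$ means that $l$ cannot address $k$ privately.

\begin{lemma}\label{lem:prune}
Let $S\subset[n]$ with $\#S\ge\theta n$. There are sets $S_0\subset\dots\subset S_L=S$ with $\#S_0\ge\#S/2$, sets of ordered pairs $P_j\subset\{(k,l):k\in S_j,\ p_{kl}>0\}$, and numbers $\mu^j_{kl}\in[0,p_{kl}]$ for $(k,l)\in P_j$, $j<L$, such that the following hold for $0\le j<L$.
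\begin{enumerate}
\item[(a)] If $(k,l)\in P_j$, $u\in U_l$, and $X\ni k$ is a set of at most $2L$ vertices, then
\[
|u_k|^2\le\mu^j_{kl}\sum_{k'\notin X,\ (k',l)\in P_{j+1}}|u_{k'}|^2.
\]
\item[(b)] If $k\in S_j$, then
\[
\sum_{l:\,(k,l)\in P_j}\mu_{kl}^j+\sum_{l:\,(k,l)\notin P_j}p_{kl}\le C\tau.
\]
\end{enumerate}
\end{lemma}

Fix such a set $S$, and put $\mathcal V=\sum_{k\in S}\Var\Psi_k$. Let $\mathcal T_j$ be the family of sets $T$ of pairs with $j\le\#T\le L-1$ that have a cover of size at most $j$. Thus $\mathcal T_0=\{\emptyset\}$, and $\mathcal T_L$ is empty. Define
\begin{equation}\label{energy}
\Lambda_j(T,l)=p^T\!\!\sum_{\substack{k\notin V(T)\\(k,l)\in P_j}}\!\!p_{kl}|\partial_Tv_{kl}|^2,\qquad
E_j=\sum_{T\in\mathcal T_j}\sum_{l=1}^n\tau^{\#(V(T)\cup\{l\})-j-1}\Lambda_j(T,l).
\end{equation}
By (P2), the vector $(\sqrt{p_{kl}}\,\partial_Tv_{kl})_k$ lies in $U_l$. Lemma~\ref{lem:prune}(a), with $X=V(T)$, therefore gives
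\begin{equation}\label{move}
p^Tp_{kl}|\partial_Tv_{kl}|^2\le\mu^j_{kl}\,\Lambda_{j+1}(T,l)\qquad\text{if }(k,l)\in P_j\text{ and }k\in V(T).
\end{equation}
When $\#T\ge L$, both sides vanish by (P1).

\begin{proposition}\label{prop:step}
For $0\le j<L$ we have $E_j\le C\,\Gamma\mathcal V+CE_{j+1}$.
\end{proposition}

\begin{proof}
Fix $T\in\mathcal T_j$ and $(k,l)\in P_j$ with $k\notin V(T)$. Let $\Sigma=\{ki:(k,i)\notin P_j\}$, which is disjoint from $T\cup\{kl\}$. In \eqref{unroll}, set the variables in $\Sigma$ to zero and apply \eqref{product}. This gives
\begin{align*}
\partial^\Sigma_{T\cup\{kl\}}\Psi_k={}&\partial_T^\Sigma v_{kl}+(1-p_{kl})\partial^\Sigma_{T\cup\{kl\}}v_{kl}\\
&+\sum_{i\ne l,\ (k,i)\in P_j}p_{ki}\Big(\partial^\Sigma_{T\cup\{kl\}}v_{ki}+(1-p_{ki})\partial^\Sigma_{T\cup\{kl,ki\}}v_{ki}\Big).
\end{align*}
Expand every term by \eqref{restrict}, and isolate $\partial_Tv_{kl}$. Writing $F=T\cup R\cup\{kl\}$ and $T'=T\cup R\cup B$, we obtain
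\begin{equation}\label{isolate}
|\partial_Tv_{kl}|\le\sum_{R\subset\Sigma}p^R|\partial_F\Psi_k|+\sum_{(R,i,B)}p^R\pi_i|\partial_{T'}v_{ki}|.
\end{equation}
The last sum runs over triples with $R\subset\Sigma$ and $(k,i)\in P_j$, of two kinds:
\begin{itemize}
\item $i=l$, $B\in\{\emptyset,\{kl\}\}$, and $R\cup B\ne\emptyset$; here $\pi_i=1$;
\item $i\ne l$ and $B\in\{\{kl\},\{kl,ki\}\}$; here $\pi_i=p_{ki}$.
\end{itemize}
In both cases $k\in V(T')$, so \eqref{move} applies to $\partial_{T'}v_{ki}$. Put $\nu_l=1$, and $\nu_i=\mu^j_{ki}$ for $i\ne l$. Then
\[
\frac{p_{kl}\,\pi_i^2\,\mu^j_{ki}}{p^B\,p_{ki}}\le\nu_i.
\]
For $i=l$ this follows from $\mu^j_{kl}\le p_{kl}\le p^B$, and for $i\ne l$ from $p_{kl}p_{ki}\le p^B$. Hence \eqref{isolate} yields
\begin{equation}\label{normalized}
\sqrt{p^Tp_{kl}}\,|\partial_Tv_{kl}|\le\sum_R\sqrt{p^Rp^F}\,|\partial_F\Psi_k|+\sum_{(R,i,B)}\sqrt{p^R\nu_i\,\Lambda_{j+1}(T',i)}.
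\end{equation}

Let $V_0=V(T)\cup\{k,l\}$, a set of at most $2L$ vertices. Put $r(R)=\#(V(R)\setminus V_0)$, and let $r(i)$ be $1$ if $i\notin V_0$ and $0$ otherwise. Lemma~\ref{lem:prune}(b) gives
\[
\sum_{R\subset\Sigma}p^R\tau^{-r(R)}=\prod_{ki\in\Sigma}\big(1+p_{ki}\tau^{-r(i)}\big)\le2^{2L}e^C,\qquad \sum_i\nu_i\tau^{-r(i)}\le2L+C.
\]
The Cauchy--Schwarz inequality with these weights turns \eqref{normalized} into
\begin{equation}\label{squared}
p^Tp_{kl}|\partial_Tv_{kl}|^2\le C\sum_R\tau^{r(R)}p^F|\partial_F\Psi_k|^2+C\sum_{(R,i,B)}\tau^{r(R)+r(i)}\Lambda_{j+1}(T',i).
\end{equation}
Multiply by $\tau^{\#V_0-j-2}$ and sum over $(T,k,l)$. The left-hand side becomes $E_j$.

In the first sum on the right, the exponent of $\tau$ becomes $\#V(F)-j-2$. Adding $k$ to a cover of $T$ gives a cover of $F$ of size at most $j+1$, so this exponent is at most $y_k(F)-1$. Only sets with $\#F\le L$ contribute. Given $(F,k)$, the set $T$ consists of the pairs in $F$ that avoid $k$, there are at most $L$ choices of $l$, and then $R$ is determined. By Lemma~\ref{lem:walk}, the total is at most $C\Gamma\mathcal V$.

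In the second sum, $V(T')\cup\{i\}=V_0\cup V(R)\cup\{i\}$, and $i\notin V(R)$ because $ki\notin\Sigma$. So the exponent of $\tau$ becomes $\#(V(T')\cup\{i\})-j-2$, which is the exponent in $E_{j+1}$. The set $T'$ is obtained by adding to $T$ at least one pair, and all added pairs contain $k$. Thus every nonzero term has $T'\in\mathcal T_{j+1}$. Given $(T',i)$, there are at most $(2L)^2$ choices of $k,l\in V(T')\cup\{i\}$, and these determine $T,R,B$. The total is therefore at most $CE_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ be the set of vertices where \eqref{varbound} fails, for a constant $c$ to be chosen, and suppose $\#S\ge\theta n$. For $k\in S$ we have $\E\Psi_k\ne0$, so we may rescale to get $\E\Psi_k=1$. Then
\begin{equation}\label{toosmall}
\mathcal V<\frac{c\,\#S}{d\,\Gamma}.
\end{equation}
Apply the preceding construction to the rescaled network. Since $E_L=0$, Proposition~\ref{prop:step} gives $E_0+E_1\le C\Gamma\mathcal V$.

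Fix $k\in S_0$, and let $\Sigma=\{ki:(k,i)\notin P_0\}$. By \eqref{product},
\[
\partial^\Sigma_\emptyset\Psi_k=\sum_{i:\,(k,i)\in P_0}p_{ki}\Big(\partial^\Sigma_\emptyset v_{ki}+(1-p_{ki})\partial^\Sigma_{\{ki\}}v_{ki}\Big).
\]
Expanding by \eqref{restrict} and isolating $\E\Psi_k=1$, we find
\[
1\le\sum_{\emptyset\ne R\subset\Sigma}p^R|\partial_R\Psi_k|+\sum_ip_{ki}|\E v_{ki}|+\sum_{(R,i,B)}p^Rp_{ki}|\partial_{R\cup B}v_{ki}|.
\]
Here $(k,i)\in P_0$, and in the last sum $R\subset\Sigma$, $B\in\{\emptyset,\{ki\}\}$, and $R\cup B\ne\emptyset$. By \eqref{move} and $p_{ki}\le p^B$, a term of the last sum is at most $(p^R\mu^0_{ki}\Lambda_1(R\cup B,i))^{1/2}$. We have
\[
\sum_{R\subset\Sigma}p^R\tau^{-\#R}\le C,\qquad \sum_ip_{ki}\le d,\qquad \sum_i\mu_{ki}^0\le C\tau,
\]
so the Cauchy--Schwarz inequality gives
\[
1\le C\sum_{R\ne\emptyset}\tau^{\#R}p^R|\partial_R\Psi_k|^2+Cd\sum_ip_{ki}|\E v_{ki}|^2+C\sum_{(R,i,B)}\tau^{\#R+1}\Lambda_1(R\cup B,i).
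\]

Now sum over $k\in S_0$. Since $y_k(R)=\#R$, the first terms total at most $C\tau\Gamma\mathcal V$ by Lemma~\ref{lem:walk}. The second terms total $CdE_0$. In a nonzero term of the third kind, $R\cup B\in\mathcal T_1$ and $\#(V(R\cup B)\cup\{i\})=\#R+2$. Each $(R\cup B,i)$ arises at most $2L$ times, so these terms total at most $C\tau E_1$. As $\tau\le d$, we conclude that
\[
\#S/2\le\#S_0\le C_1d\,\Gamma\mathcal V,
\]
where $C_1$ depends only on $L,\eta,\theta$. For $c=1/(2C_1)$ this contradicts \eqref{toosmall}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{sec:walk}

Fix $F\ne\emptyset$. Choose a cover $K\ni k$ for which $Y=V(F)\setminus K$ has $y=y_k(F)$ elements. By (P1), $\Delta_F\Psi_k$ is a combination of monomials $\prod_{e\in\omega\setminus F}A_e$, where $\omega\supset F$ is the edge set of a walk of length at most $L$ from $k$. We may assume that such walks exist. Each of them gives two constraints.

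First, for each vertex of $Y$ choose a pair of $F$ containing it, and mark one step of the walk that traverses this pair. A marked step joins $Y$ to $K$, and distinct marked steps have distinct ends in $Y$. Two consecutive marked steps must therefore meet in $K$. It follows that no three consecutive steps are marked. The first two steps cannot both be marked either, since the walk starts in $K$. Each of the groups of steps $\{1,2\},\{3,4,5\},\{6,7,8\},\dots$ thus contains an unmarked step, and
\begin{equation}\label{twothirds}
y\le L-\Big\lfloor\frac{L+1}3\Big\rfloor\le\frac{2L+1}3.
\end{equation}

Second, the times at which the vertices of $Y$ are first visited form a subset of $[L]$ of size $y$. This subset has at most $L-y+1$ runs of consecutive integers, so it contains at least
\[
t:=\max\{0,\,2y-L-1\}
\]
pairs of consecutive times. Each such pair is a step inside $Y$ that ends at a vertex not visited before. Hence $\omega$ contains at least $t$ distinct edges inside $Y$. None of them belongs to $F$, because $K$ covers $F$.

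Consequently $\Delta_F\Psi_k$ vanishes unless the random graph has at least $t$ edges inside $Y$. This event has probability at most $C\delta^t$, so the Cauchy--Schwarz inequality gives
\[
|\partial_F\Psi_k|^2\le C\delta^t\,\E|\Delta_F\Psi_k|^2.
\]
We claim that $\tau^{y-1}\delta^t\le\Gamma$. This is clear for $y=0$. Otherwise put $s=y-1-2t$. If $t=0$, then $0\le2s\le L-1$. If $t>0$, then $2s+3t=L-1$, and $s=2L+1-3y\ge0$ by \eqref{twothirds}. In both cases $\tau^{y-1}\delta^t=\tau^s(\tau^2\delta)^t$ appears in \eqref{Gamma}, which proves the claim.

Finally, $\Psi_k$ has degree at most $L$, and $1-p_e\ge\eta$. So \eqref{parseval} yields
\[
\sum_{F\ne\emptyset}p^F\,\E|\Delta_F\Psi_k|^2\le\sum_{F\ne\emptyset}\sum_{F'\supset F}p^{F'}|\partial_{F'}\Psi_k|^2\le(2/\eta)^L\Var\Psi_k.
\]
Combining these estimates proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:prune}}\label{sec:prune}

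We use leverage scores. The subsampling argument below adapts an idea of Cohen et al.\ \cite[Theorem~1]{CLMMPS}.

Fix $l$. For $k\in Z\subset[n]$, let $\lambda_k(Z)$ be the least $\lambda\ge0$ such that $|u_k|^2\le\lambda\sum_{k'\in Z}|u_{k'}|^2$ for all $u\in U_l$. It is the $k$th diagonal entry of the orthogonal projection of $\mathbb C^Z$ onto the restriction of $U_l$. Hence $\sum_{k\in Z}\lambda_k(Z)\le LN$. Moreover, $\lambda_k(Z)$ can only increase when $Z$ shrinks. Define
\[
\lambda_k^*(Z)=\max\{\lambda_k(Z\setminus X):\ \#X\le2L,\ k\notin X\}.
\]
Let $Z'$ be a uniformly random subset of $Z$. With probability at least $2^{-2L-1}$, it contains $k$ and avoids a given maximizing set $X$, in which case $\lambda_k(Z')\ge\lambda_k^*(Z)$. Therefore
\begin{equation}\label{robust}
\sum_{k\in Z}\lambda_k^*(Z)\le2^{2L+1}\,\E\sum_{k\in Z'}\lambda_k(Z')\le2^{2L+1}LN.
\end{equation}

Put $M=2\cdot4^{L+1}L^2/\theta$, $S_L=S$, and $P_L=\{(k,l):k\in S,\ p_{kl}>0\}$. Suppose that $S_{j+1}$ and $P_{j+1}$ have been defined. For $(k,l)\in P_{j+1}$, let $\mu^j_{kl}=2\lambda_k^*(Z_l)$, computed for the subspace $U_l$ and the set $Z_l=\{k':(k',l)\in P_{j+1}\}$. Then set
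\begin{align*}
S_j&=\Big\{k\in S_{j+1}:\sum_{l:\,(k,l)\in P_{j+1}}\mu^j_{kl}\le MN\Big\},\\
P_j&=\{(k,l)\in P_{j+1}:\ k\in S_j,\ \mu^j_{kl}\le p_{kl}\}.
\end{align*}
By \eqref{robust}, the numbers $\mu^j_{kl}$ sum to at most $4^{L+1}LNn$. So at most $\theta n/(2L)$ vertices are lost at each stage, and $\#S_0\ge\#S/2$.

For (a), the definition of $\lambda_k^*$, applied with $X\setminus\{k\}$, gives
\[
|u_k|^2\le\frac{\mu^j_{kl}}2\Big(|u_k|^2+\sum_{k'\in Z_l\setminus X}|u_{k'}|^2\Big).
\]
Since $\mu^j_{kl}\le1$, the first term on the right can be absorbed into the left.

For (b), the sum is at most $\sum_lp_{kl}\le d$. Next, let $k\in S_j$, $p_{kl}>0$, and $(k,l)\notin P_j$. Then $(k,l)\in P_{j'+1}\setminus P_{j'}$ for some $j'\ge j$. Since $k\in S_{j'}$, this forces $p_{kl}<\mu^{j'}_{kl}$. The sum in (b) is therefore also at most $\sum_{j'=j}^{L-1}\sum_l\mu^{j'}_{kl}\le LMN$. \qed

\begin{remark}[Polynomial activations]\label{rem:poly}
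Walks were used only in Lemma~\ref{lem:walk}. Suppose the input to the last filter in \eqref{masked} is any polynomial of degree at most $D$ in the entries of $\mathbf A$. Then (P2) still holds. The same proof, with $D+1$ in place of $L$ and the trivial bound $y_k(F)\le\#F\le D+1$, gives \eqref{varbound} with $\tau^D$ in place of $\Gamma$. Hence polynomial activations of fixed degree between the filters cannot beat the Monte Carlo rate at fixed width and depth.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

By \eqref{sampling}, it will suffice to reproduce the constant signal. We do this by iterative refinement, multiplying the residual by a sequence of small random matrices. In this section constants depend only on $L,\eta,\kappa,\mathfrak m$. Put
\[
q=\Big\lfloor\min\Big\{\frac N{N_0},\frac{\kappa n}{4L}\Big\}\Big\rfloor,\qquad\text{so that } q\ge1\text{ and }q\asymp\min\{N,n\}.
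\]
A \emph{module of length $a$} is a sum of at most $2Lq$ products, each consisting of $a$ matrices of the form $\mathbf G\circ\mathbf A$.

\begin{lemma}\label{lem:realize}
Let $\Phi$ be a signed sum of at most $2^L$ vectors, each obtained by applying to $\one$ a nonempty product of modules of total length at most $L$. Then $\Psi_k=f(x_k)\Phi_k$ is the output of a masked network of depth $L$ and width $N$.
\end{lemma}

\begin{proof}
Give each term of $\Phi$ and each $j\in\{0,\dots,2\mathfrak m-1\}$ its own group of $2L\lfloor N/N_0\rfloor$ channels. This uses at most $N$ channels. Unused channels receive zero masks. For a term of total length $a$, keep the group at zero until filter $L-a+1$, where the bias loads $\one$ into each channel.

Each product in a module occupies one channel. Within a module, the weight matrix of the group is the identity. Between modules it is the all-ones matrix, which sums the channels and copies the result. Finally, multiply row $k$ of the last masks by $\pm\phi(x_k-j/2\mathfrak m)$, according to the sign of the term, and give the group the output weight $f(j/2\mathfrak m)$. The claim follows from \eqref{sampling}.
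\end{proof}

Call a pair $kl$ \emph{short} if $|k-l|<\kappa n/2$, and \emph{long} if $\kappa n/2\le|k-l|\le\kappa n$. In both cases $p_{kl}\ge\eta\delta$.

\subsection{Backtracking corrections}

Divide the long pairs into classes $\mathcal C_0,\dots,\mathcal C_s$ according to $|k-l|$ modulo $s+1$. Since $\kappa\le1/3$ and $n\ge8L/\kappa$, each vertex lies in at least $\kappa n/(4L)$ pairs of each class. When working with one class, let $\tilde A_{kl}$ be $A_{kl}$ on that class and zero elsewhere, and put $d_k=\sum_l\E\tilde A_{kl}\ge cd$.

For the class $\mathcal C_0$, let $[\mathbf B_0]_{kl}=\tilde A_{kl}/d_k$. This is a module of length one, and
\begin{equation}\label{first}
\E|(\mathbf I-\mathbf B_0)\one|^2\le\sum_k\frac1{d_k}\le\frac{Cn}d.
\end{equation}
For the other classes we separate messages by random signs, as in the sketch of \cite{AMS}. For the class $\mathcal C_a$, $a\ge1$, take fresh independent uniform signs $\epsilon^j_{k,l}$, indexed by $j\in[q]$ and by ordered pairs $(k,l)$, and set
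\[
[\mathbf B_a]_{kk'}=\frac1{qd_k}\sum_{j=1}^q\sum_l\epsilon^j_{k,l}\tilde A_{kl}\,\tilde A_{lk'}\epsilon^j_{k',l}.
\]
For fixed signs, this is a module of length two.

\begin{lemma}\label{lem:back}
For deterministic $z\in\mathbb C^n$ and $a\ge1$, we have $\E|(\mathbf I-\mathbf B_a)z|^2\le C|z|^2/\tau$, where the expectation includes the signs.
\end{lemma}

\begin{proof}
The diagonal entry $[\mathbf B_a]_{kk}=\sum_l\tilde A_{kl}/d_k$ has mean one and variance at most $1/d_k$. For $k'\ne k$, the terms of $[\mathbf B_a]_{kk'}$ are orthogonal. Since $kl$ and $lk'$ are different pairs,
\[
\E[\mathbf B_a]_{kk'}^2\le\frac{n\delta^2}{qd_k^2}\le\frac C{qn}.
\]
This entry is linear in the signs $\epsilon^j_{k',l}$, which occur nowhere else in row $k$. So the entries in each row of $\mathbf I-\mathbf B_a$ are orthogonal, and
\[
\E|(\mathbf I-\mathbf B_a)z|^2=\sum_{k'}|z_{k'}|^2\sum_k\E[\mathbf I-\mathbf B_a]_{kk'}^2\le C\Big(\frac1d+\frac1q\Big)|z|^2\le\frac C\tau|z|^2.\qedhere
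\]
\end{proof}

\subsection{Triangle corrections}

Partition $[n]$ into blocks of consecutive vertices, each of size at least $Lq$ and less than $2Lq$. All pairs within a block are short. Color the vertices with $2Lq$ colors so that the colors within each block are distinct. For each $k$, let $J_k$ and $J_k'$ be disjoint sets of $q$ other vertices in its block. With $\hat A_{kl}=A_{kl}/p_{kl}$, put
\[
X_k=\frac1q\sum_{l\in J_k}\hat A_{kl},\qquad Y_k=\frac1q\sum_{i\in J_k'}\hat A_{ki},\qquad Z_k=\frac1{q^2}\sum_{l\in J_k}\sum_{i\in J_k'}\hat A_{kl}\hat A_{li}\hat A_{ik},
\]
and let $Q_k=1-X_k-Y_k+Z_k$.

\begin{lemma}\label{lem:triangle}
The matrices $\diag(X_k)$ and $\diag(Y_k)$ are modules of length two, and $\diag(Z_k)$ is a module of length three. Moreover, $\E Q_k^2\le2/(q^2\eta^3\delta^3)$.
\end{lemma}

\begin{proof}
Fix a color and let $k$ range over the vertices of that color. Consider the three masked matrices whose nonzero entries are, respectively, $\hat A_{kl}/q$ at $(k,l)$, $\hat A_{li}$ at $(l,i)$, and $\hat A_{ik}/q$ at $(i,k)$, for $l\in J_k$ and $i\in J_k'$. Different vertices $k$ of this color lie in different blocks. So the product is diagonal, with entry $Z_k$ at each such $k$ and zero elsewhere. Summing over the colors gives $\diag(Z_k)$.

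For $\diag(X_k)$, use two matrices with entries $\hat A_{kl}/q$ at $(k,l)$ and $A_{lk}$ at $(l,k)$, and note that $\hat A_{kl}A_{lk}=\hat A_{kl}$. The same works for $\diag(Y_k)$.

For the estimate, write
\[
Q_k=(1-X_k)(1-Y_k)+\frac1{q^2}\sum_{l\in J_k}\sum_{i\in J_k'}\hat A_{kl}\hat A_{ik}(\hat A_{li}-1).
\]
Each centered factor $\hat A_{li}-1$ occurs in exactly one term, so all terms on the right are orthogonal. Since $X_k$ and $Y_k$ are independent, the first term has second moment at most $(q\eta\delta)^{-2}$. The remaining $q^2$ terms each have second moment at most $q^{-4}(\eta\delta)^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $2tq\le Lq-1$, we can make $t$ choices of $(J_k,J_k')$ for each $k$ with all $2t$ sets disjoint. Let $\mathbf Q_1,\dots,\mathbf Q_t$ be the resulting matrices $\diag(Q_k)$. For fixed $k$, their $k$th diagonal entries depend on disjoint sets of short pairs, and so are independent. Define $\Phi$ by
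\begin{equation}\label{residual}
\one-\Phi=\mathbf Q_t\cdots\mathbf Q_1(\mathbf I-\mathbf B_s)\cdots(\mathbf I-\mathbf B_1)(\mathbf I-\mathbf B_0)\one.
\end{equation}
The matrices $\mathbf B_0,\dots,\mathbf B_s$ are independent of one another and of all short pairs. By \eqref{first} and Lemmas~\ref{lem:back} and~\ref{lem:triangle},
\[
\frac1n\E|\one-\Phi|^2\le\frac C{d\,\tau^s(q^2\delta^3)^t}.
\]
Fix a choice of signs for which this bound holds with the expectation taken over the graph alone.

Expanding \eqref{residual} produces $4^t2^{s+1}\le2^L$ terms, one of which is $\one$. Each of the others is, up to sign, a nonempty product of modules applied to $\one$, with total length at most $1+2s+3t\le L$. Lemma~\ref{lem:realize} thus realizes $\Psi_k=f(x_k)\Phi_k$, with the stated dependence of the parameters. By \eqref{fsize}, $\mathcal E(\Psi)\le2\mathfrak m\,n^{-1}\E|\one-\Phi|^2$, which completes the proof.
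\end{proof}

\section{Proofs of Theorem~\ref{thm:rates} and Corollary~\ref{cor}}\label{sec:rates}

We use the following observation. If $\Var X\ge\beta|\E X|^2$ with $0<\beta\le1$, then for every $z\in\mathbb C$,
\begin{equation}\label{biasvar}
\E|X-z|^2\ge\beta\big(|\E X|^2+|\E X-z|^2\big)\ge\frac\beta2|z|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Apply Theorem~\ref{thm:lower} with $\theta=1/(4\mathfrak m)$. By \eqref{fsize}, the exceptional vertices carry at most half of $\sum_k|f(x_k)|^2$. Since $\Psi_k^\circ=0$, inequality \eqref{biasvar} gives $\mathcal E^*_{L,N}\ge c/(d\Gamma)$. It remains to match this with Theorem~\ref{thm:upper}.

If $\delta=1$ or $N\ge n$, then $\min\{N,n\}\delta=\tau$. So Theorem~\ref{thm:upper}, with the best $(s,t)$, gives $C/(d\Gamma)$. For $\delta=1$, the maximum of $s+2t$ subject to $2s+3t\le L-1$ is $\gamma_L$, which proves (a). For $N\ge n$, we have $\tau=d$ and $\tau^2\delta=d^3/n$, which proves (c).

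If $\tau\delta\le1$, then $\tau^s(\tau^2\delta)^t\le\tau^{s+t}$, so $\Gamma=\tau^{\lfloor(L-1)/2\rfloor}$. Theorem~\ref{thm:upper} attains this with $t=0$, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound follows from Theorem~\ref{thm:rates}(a) and
\[
\E\|\overline\Psi-f\|_{L^1([0,1])}\le\mathcal E(\Psi)^{1/2}+\|f'\|_\infty/n.
\]
The minimum with $n$ can be dropped, because $1/n$ dominates when $N\ge n$ and $\gamma_L\ge1$.

For the lower bound, choose an interval $I\subset[1/4,3/4]$ on which $|f|\ge c$ and $|f'|\ge c$. This is possible because $f$ is a nonconstant trigonometric polynomial. For large $n$, at least $|I|n/2$ cells $I_k$ lie in $I$. On each of them, for every $z\in\mathbb C$,
\[
\int_{I_k}|z-f|\ge\int_0^{1/2n}\Big|f\Big(x_k+u+\frac1{2n}\Big)-f(x_k+u)\Big|\,\mathrm du\ge\frac c{n^2}.
\]
This gives the term $1/n$.

For the other term we use a consequence of hypercontractivity \cite[Section~10.3]{OD}. If $X$ is a polynomial of degree at most $L$ in independent Bernoulli variables with means in $[\eta,1-\eta]$, then
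\begin{equation}\label{hyper}
(\E|X|^2)^{1/2}\le C(L,\eta)\,\E|X|.
\end{equation}
The complex case follows from the real case by separating real and imaginary parts. Let $f_k$ be the average of $f$ over $I_k$, so that $|f_k|\ge c$ for $I_k\subset I$ and large $n$. By Theorem~\ref{thm:lower} with $\theta=|I|/4$, together with \eqref{biasvar} and \eqref{hyper}, at least $|I|n/4$ cells in $I$ satisfy
\[
\E\int_{I_k}|\Psi_k-f|\ge\frac1n\E|\Psi_k-f_k|\ge\frac c{n\sqrt{nN^{\gamma_L}}}.
\]
Summing proves the bound in expectation.

Finally, let $Z=\|\overline\Psi-f\|_{L^1(J)}$. Minkowski's inequality and \eqref{hyper} give $(\E Z^2)^{1/2}\le C\,\E Z$. The Paley--Zygmund inequality then gives $\mathbb P(Z\ge\E Z/2)\ge c$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have found the order of the best error that linear masked filters can attain on dense random graphs, for every fixed depth and every width above a constant. The exponent $2/3$ has a combinatorial source: among any three consecutive steps of a walk, at most two can collect a new private edge, and triangles attain this limit.

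Several questions remain. For intermediate densities and widths, Theorems~\ref{thm:lower} and~\ref{thm:upper} need not match. The first allows a triangle to gain $\min\{N,d\}^2\delta$, while the second gains $\min\{N,n\}^2\delta^3$. Our constants also grow quickly with $L$, so we do not obtain sharp rates when the depth grows with $n$.

Our masks use the values of $W$ near the diagonal, whereas those of \cite{NB} use only local averages. We do not know the best rate when $W$ is known only approximately. Finally, Laplacian filters, degree normalization, and an activation after the last filter lie outside \eqref{linear}. For ReLU activations between the filters, Proposition~\ref{prop:scope}(b) shows that the dependence on width is different. It is open whether a fixed width and depth then force the Monte Carlo rate, as they do for the polynomial activations of Remark~\ref{rem:poly}.

\appendix

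\section{Proof of Proposition~\ref{prop:scope}}\label{app}

(a) Expand $\Psi_k$ over walks from $k$ of lengths $a\in[L]$. A walk of length $a$ has coefficient $O(n^{-a})$, and only $O(n^{a-1})$ such walks return to $k$. The implied constants depend on $L,N,M$. Hence
\[
\Psi_k=X_k+O(1/n),\qquad X_k=\sum_lA_{kl}y_{kl},
\]
where the $y_{kl}$ do not depend on pairs containing $k$. Conditionally on all other pairs, the variance of $X_k$ is at least
\[
\eta\sum_lp_{kl}|y_{kl}|^2\ge\frac\eta n\Big|\sum_lp_{kl}y_{kl}\Big|^2.
\]
By \eqref{biasvar} and \eqref{fsize}, $\mathcal E(\Psi)^{1/2}\ge(\eta/2n)^{1/2}-O(1/n)$, which proves (a).

(b) Partition $[n]$ into blocks of consecutive vertices, of sizes between $q+1$ and $2(q+1)$, and color the vertices of each block distinctly with $2(q+1)$ colors. For each $k$, choose other vertices $l_1,\dots,l_q$ in its block.

The first filter computes $\sigma_k=\sum_i3^iA_{kl_i}$. The second, in the channel of the color of $k$, delivers $y=3^{-i}A_{l_ik}\sigma_k$ to $l_i$. The inputs to these two filters are nonnegative, so the ReLUs leave them unchanged. If $A_{kl_i}=1$, then $y<3/2$ when $i$ is the largest index of a neighbor of $k$ among $l_1,\dots,l_q$, and $y\ge4$ otherwise. Thus $\ReLU(3-y)-\ReLU(2-y)$ equals one in the first case and zero in the second.

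The third filter returns these two ReLU values to $k$ with opposite signs. Their sum over the neighbors $l_i$ is one unless $k$ has no such neighbor, which happens with probability at most $(1-\eta)^q$. This uses $4(q+1)$ channels. Taking $2\mathfrak m$ copies, as in Lemma~\ref{lem:realize}, multiplies the output by $f(x_k)$, and \eqref{fsize} gives the bound. \qed

\end{document}
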